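# Polynomial-Size Moser Flows: A Characterization, and an Exponential Separation from Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Moser Flow (MF) writes a density as a prior minus the divergence of a neural network. It is a universal approximator, but the known proof gives no bound on the network, and its reach in high dimension was left open. We determine which densities it represents efficiently. For a target on the flat torus with a Lipschitz energy of polynomial size, an MF of polynomial size and Sobolev norm exists if and only if there is a *bridge*: a density with such an energy, across which the prior and the target have polynomial electrical resistance. The model density can then be made strictly positive everywhere. This gives polynomial-size flows for log-concave targets, for their mixtures, and for the endpoint of any polynomial-size probability path of polynomial kinetic energy.

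We also prove that fast mixing does not suffice. Some smooth densities satisfy a log-Sobolev inequality and are sampled by Langevin dynamics in polynomially many steps, yet require exponential resources from every MF, even one with oracle access to the exact energy. The lower bound extends to normalizing flows and to the likelihood bound of diffusion models, for every choice of probability path.

## 1 Introduction

A continuous normalizing flow (CNF) generates data by integrating a vector field (Chen et al., 2018). Building on Moser (1965) and Dacorogna and Moser (1990), Rozen et al. (2021) showed that a CNF can be specified by one time-independent *flux* $u$. The model density is then $\bar\mu=\nu-\operatorname{div}u$, where $\nu$ is the prior. They proved that this model approximates every positive continuous density, and named scaling to high dimension as its outstanding limitation.

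Before asking how to train such a model in high dimension, one must ask whether a small one exists. A flux solves a partial differential equation, so its value at one point depends on the target everywhere. Positivity is a further obstacle. Between the prior and the data the flux can be exponentially larger than both densities, so a small relative error can make $\bar\mu$ negative. It is natural to hope that these difficulties disappear for targets that are easy to evaluate and easy to sample.

We give an exact criterion, and show that this hope is false.

First, we prove that a small flux exists precisely when there is a small scalar function marking a region through which the mass can travel (Theorems 1 and 2). No directions or velocities need be known. Strict positivity costs only a polynomial factor, and the flux gives a CNF with a polynomial Lipschitz constant in the original dimension.

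Second, we construct a smooth density on which Langevin dynamics mixes in polynomial time, while every flow needs exponential resources (Theorem 3). The flow may call the exact energy and its derivatives, and its weights may be chosen with unlimited data and computation. Earlier obstructions for easily sampled targets concern a prescribed interpolation, such as Gaussian noising. This one is unconditional in the oracle model and holds for all interpolations.

## 2 Preliminaries

**Moser Flow.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the uniform prior $\nu\equiv1$. A $C^2$ vector field $u$ defines
$$\bar\mu=\nu-\operatorname{div}u,\qquad \int\bar\mu=1 .$$
If $\bar\mu>0$, the flow of $u/((1-t)\nu+t\bar\mu)$, $t\in[0,1]$, pushes $\nu$ to $\bar\mu$. The *Sobolev norm* $\|u\|_{2,1}$ is the sum of the $L^1$ norms of the components of $u$ and of their partial derivatives up to order two. A polynomial bound on it still allows exponentially large values of $u$.

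**Size.** A function has *size* at most $S$ if its values and its Lipschitz constant are bounded by $2^S$ and, for every $k$, a Boolean circuit with $Sk^3$ gates evaluates it to accuracy $2^{-k}$ at points with $k$-bit coordinates. A multi-layer perceptron (MLP) with ReLU or Softplus activations has size polynomial in its description length. The MLPs we construct take inputs in $[0,1]^d$, are exactly periodic, and use the activation $z\mapsto z_+^3$. For these MLPs, our size bounds also bound the number and bit length of the weights.

**Isoperimetry.** A density $\mu$ has Poincaré constant $C_P$ if $\operatorname{Var}_\mu\varphi\le C_P\int|\nabla\varphi|^2\mu$ for all smooth $\varphi$. The log-Sobolev constant is defined in the same way, with $\operatorname{Ent}_\mu(\varphi^2)$ on the left.

Constants in $O(\cdot)$ are absolute. We take $A,L,S\ge1$, and $1/\varepsilon\ge8$ an integer.

## 3 Polynomial-size Moser Flows

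### 3.1 Bridges

A probability density $\rho$ is an *$(A,\eta)$-bridge* to $\mu$ if every Lipschitz $\varphi$ satisfies
$$\int\varphi\,(\nu-\mu)\le\Big(A\int|\nabla\varphi|^2\rho\Big)^{1/2}+\eta\|\varphi\|_\infty. \tag{1}$$
For $\eta=0$ this says that a medium of conductivity $\rho$ has resistance at most $A$ between $\nu$ and $\mu$. It says nothing about the complexity of the current.

**Theorem 1.** *Let $\log\mu$ and $\log\rho$ be $L$-Lipschitz and of size $S$, and let $\rho$ be an $(A,\varepsilon^4)$-bridge to $\mu$. There is a $C^2$ MLP $u$ of size $Q=\operatorname{poly}(d,S,L,A,1/\varepsilon)$ such that*
$$\bar\mu\ge\varepsilon\ \text{ everywhere},\qquad \|\bar\mu-\mu\|_1=O(\varepsilon),$$
$$|u|+|Du|+|D^2u|\le Q\,(\nu+\mu+\rho). \tag{2}$$
*Its weights can be found in randomized polynomial time from circuits for $\log\mu$ and $\log\rho$.*

The theorem also controls likelihood. Since $r\log r\le(r-1)(1+\log r)$ for $r\ge1$, and $\mu\le e^{L\sqrt d}$, we get $\mathrm{KL}(\mu\|\bar\mu)=O\big(\varepsilon(L\sqrt d+\log\frac1\varepsilon)\big)$.

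### 3.2 Constructing the flux

We construct a flux on a lattice and then lift it to the torus. Let $\Lambda$ be a translate of $(h\mathbb Z/\mathbb Z)^d$, with $1/h\ge4$ even. Each $x\in\Lambda$ is the center of a cubical cell of side $h$. A lattice flux assigns a number $J_i(x)$ to the edge from $x$ to $x+he_i$, and defines
$$p(x)=h^d-\operatorname{div}J(x),\qquad \operatorname{div}J(x)=\sum_i\big(J_i(x)-J_i(x-he_i)\big).$$

**Lemma 1.** *Let $\log\mu$ be $L$-Lipschitz and $Lh\sqrt d\le\varepsilon$. There are $C^2$ fields $U_e$, one for each edge, such that $U=\sum_eJ(e)U_e$ has the following properties.*

*(a) $\|\nu-\operatorname{div}U-\mu\|_1\le\sum_x|p(x)-h^d\mu(x)|+O(\varepsilon)$. If $p\ge-\varepsilon h^d$, then $\nu-\operatorname{div}U\ge-3\varepsilon$.*

*(b) $U_e$ is supported in the box $Q_e$ formed by the two cells of $e$, at distance at least $\varepsilon h/8d$ from its boundary. We have $|U_e|\le2h^{1-d}$, and its first two derivatives are at most $\operatorname{poly}(d/\varepsilon h)\,h^{-d}$.*

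*(c) If a Boolean circuit outputs $J$ in binary and $0\in\Lambda$, then $U$ is exactly an MLP of size polynomial in $d/\varepsilon h$ and the size of the circuit.*

The proof is in the supplementary. Now take $0\in\Lambda$, and $1/h$ polynomial with $Lh\sqrt d\le\varepsilon^4$. Put $\hat\nu=h^d$. Polynomial-size circuits compute positive rational vectors
$$\hat\mu(x)=(1+O(\varepsilon^4))h^d\mu(x),\qquad \hat\rho(x)=(1+O(\varepsilon^4))h^d\rho(x).$$

**Annealing along the linear interpolant.** For $j=0,\dots,T$ let $t_j=(1-\varepsilon)j/T$ and
$$\alpha_j=(1-t_j)\hat\nu+t_j\hat\mu+\varepsilon\hat\rho,\qquad \pi_j=\frac{\alpha_j}{1-t_j}.$$
The reason for using the linear interpolant of MF is the pointwise monotonicity
$$\pi_0\le\pi_1\le\dots\le\pi_T,\qquad \|\pi_T\|_1=O(1/\varepsilon). \tag{3}$$
Let $P_j$ move from $x$ to each neighbor $y$ with probability $\frac1{4d}\min\{1,\alpha_j(y)/\alpha_j(x)\}$, and otherwise stay at $x$. It is reversible for $\pi_j$. Put $n_j=\hat\nu P_1\cdots P_j$.

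**Lemma 2.** *We have $n_j\le\pi_j$ for all $j$. For some $T=\operatorname{poly}(d,A,1/h,1/\varepsilon)$, we have $\|n_T-\hat\mu\|_1=O(\varepsilon)$.*

This lemma, also proved in the supplementary, is the only use of (1).

**Evaluating the marginals.** By reversibility, $r_j=n_j/\pi_j$ satisfies
$$r_0=\frac{\hat\nu}{\pi_0},\qquad r_j(x)=\sum_yP_j(x,y)\,\frac{\pi_{j-1}(y)}{\pi_j(y)}\,r_{j-1}(y).$$
Thus $r_j(x)$ is the expectation of a product of factors along a walk that starts at $x$ and uses $P_j,\dots,P_1$. By (3), all factors lie in $[0,1]$.

Let $\delta=\varepsilon^2/(2T+2)$. Simulate the walk with enough random bits that the bias is at most $\delta/2$, and average $O(\delta^{-2}\log(Th^{-d}))$ runs. By Hoeffding's inequality and a union bound, most choices of the random bits give an estimate with
$$|\hat r_j(x)-r_j(x)|\le\delta\quad\text{for all }j\text{ and all }x\in\Lambda .$$
Fix such a choice. Then $\hat r$ is computed by a deterministic circuit of polynomial size.

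**Making the error one-sided.** Using $\pi_j\hat r_j$ in place of $n_j$ could create negative mass. Instead we subtract a margin that grows with time:
$$w_j=\pi_j\big(\hat r_j-(2j+1)\delta\big)_+ .$$
Then
$$n_j-(2j+2)\delta\pi_j\le w_j\le(n_j-2j\delta\pi_j)_+ . \tag{4}$$
In particular $w_0\le\hat\nu$. Since $\pi_{j-1}P_j\le\pi_jP_j=\pi_j$, the lower bound in (4) gives $w_{j-1}P_j\ge n_j-2j\delta\pi_j$. Also $w_{j-1}P_j\ge0$. Therefore
$$w_{j-1}P_j\ge w_j\quad\text{at every lattice point.} \tag{5}$$
Define the flux from $x$ to a neighbor $y$ by
$$J(x,y)=\sum_{j=1}^T\big(w_{j-1}(x)P_j(x,y)-w_{j-1}(y)P_j(y,x)\big).$$
Its divergence is $\sum_j(w_{j-1}-w_{j-1}P_j)$. Hence, by (5),
$$p=(\hat\nu-w_0)+\sum_{j=1}^T(w_{j-1}P_j-w_j)+w_T\ \ge\ w_T\ \ge\ 0 .$$
Both $p$ and $n_T$ are probability vectors, and $p\ge n_T-\varepsilon^2\pi_T$ by (4). By (3) and Lemma 2, $\|p-\hat\mu\|_1=O(\varepsilon)$. Reversibility and $w_{j-1}\le\pi_j$ also give $|J(x,y)|\le T\pi_T(x)$.

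**Returning to the torus.** A polynomial-size circuit computes $J$. Round its output to binary accuracy $\varepsilon h^d/2d$, which changes each $p(x)$ by at most $\varepsilon h^d$. Apply Lemma 1 and set $u=(1-4\varepsilon)U$. Then
$$\bar\mu=4\varepsilon\nu+(1-4\varepsilon)(\nu-\operatorname{div}U)\ge\varepsilon,\qquad\|\bar\mu-\mu\|_1=O(\varepsilon).$$
Each point is interior to at most $2d$ boxes $Q_e$, and $\nu+\mu+\rho$ varies by a bounded factor on each box. So Lemma 1(b) gives (2). This proves Theorem 1.

### 3.3 The generator and the converse

The usual MF velocity can be exponentially large where $\nu$ and $\bar\mu$ are both much smaller than $|u|$. The bridge removes this stiffness.

**Corollary 1.** *In Theorem 1, let $\rho'=(\nu+\mu+\rho)/3$. The field*
$$v_t=\frac{u}{(1-t)\nu+t\bar\mu+\varepsilon\rho'}$$
*has a polynomial Lipschitz constant, and its time-one map $\Phi$ satisfies $\|\Phi_*\nu-\mu\|_1=O(\varepsilon)$.*

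*Proof.* The denominator is at least $\varepsilon\rho'$. By (2), its gradient, $u$ and $Du$ are bounded by a polynomial times $\rho'$. This gives the Lipschitz bound. The denominator solves the continuity equation for $v_t$, so $\Phi_*(\nu+\varepsilon\rho')=\bar\mu+\varepsilon\rho'$. Hence $\|\Phi_*\nu-\bar\mu\|_1\le2\varepsilon$. ∎

Bridges are also necessary.

**Theorem 2.** *Let $\mu=\mu_d$ be densities on $\mathbb T^d$ such that $\log\mu_d$ has size and Lipschitz constant $\operatorname{poly}(d)$. The following are equivalent, where "polynomial" means bounded by $\operatorname{poly}(d/\varepsilon)$.*

1. *For every $\varepsilon$, some $C^2$ field of polynomial size and Sobolev norm has $\|\bar\mu-\mu\|_1\le\varepsilon$. Here $\bar\mu$ may take negative values.*
2. *For every $\varepsilon$, there is an $(A,\varepsilon)$-bridge $\rho$ to $\mu$ such that $A$, and the size and Lipschitz constant of $\log\rho$, are polynomial.*
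3. *Statement 1 holds with an MLP for which $\bar\mu>0$ everywhere.*

Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is trivial. The remaining implication is proved in the supplementary.

## 4 Generative modeling under isoperimetry

We now show that a target can be easy to evaluate and easy to sample without having a small flow. We give the model free access to the energy $V$ of the target $\mu\propto e^{-V}$, so that describing the target costs nothing.

**Procedures.** A *procedure* is a program, in a fixed language with real arithmetic and random numbers, that may call an oracle for $V$ and its derivatives at any point. Its *cost* is the larger of its description length in bits and its number of calls per run. Running time is not charged. The description includes the architecture and the weights, and may be chosen with complete knowledge of $V$.

The proof of Theorem 1 only evaluates $\mu$ and $\rho$, so it applies in this model too. For example, Section 5 then gives MFs of polynomial cost for all convex energies with polynomial Lipschitz constant, however long their descriptions.

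**Autoencoders.** An *autoencoder* is a procedure consisting of a randomized encoder and a deterministic decoder. It has a latent prior $\lambda$, uniform or Gaussian, of any dimension. Draw $X\sim\mu$ and $Z=\mathrm{Enc}(X)$. The autoencoder has *success* $\delta$ if there is an event $G$ of probability $\delta$, possibly involving extra randomness, such that
$$\Pr(G,\ Z\in\cdot\,)\le\lambda,\qquad |\mathrm{Dec}(Z)-X|_\infty<\tfrac18\ \text{ on }G. \tag{6}$$
Only coarse reconstruction is required.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every large $d$ divisible by $4$, some smooth density $\mu\propto e^{-V}$ on $\mathbb T^d$ has the following properties.*

*(a) $\nabla V$ and $\nabla^2V$ are bounded by $\operatorname{poly}(d)$. The Poincaré constant is $O(d^2)$ and the log-Sobolev constant is $\operatorname{poly}(d)$. Discretized Langevin dynamics started from $\nu$ reaches total variation error $\varepsilon$ with $\operatorname{poly}(d/\varepsilon)$ calls.*

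*(b) Every autoencoder of cost at most $2^{d/20}$ has success at most $2^{-d/25}$.*

*(c) Every $C^2$ field $u$ whose cost and Sobolev norm are at most $2^{cd}$ satisfies*
$$\|\bar\mu-\mu\|_1\ge2-2^{-cd}.$$

Part (c) does not assume that $\bar\mu$ is positive. The zero field already has error at most $2$, so these models achieve essentially nothing.

The density is concentrated on thin tubes around a hypercube graph whose vertices are placed at random. A funnel leads from the rest of the torus to one root vertex. Langevin dynamics finds the root and then mixes along the tubes. A decoder must also reach the data by walking from known vertices, so an encoder would reveal such a walk to a given data point. Finding one takes exponentially many calls. The supplementary gives the proof.

**Corollary 2.** *Let $\mu$ be the density of Theorem 3, and consider models of cost at most $2^{d/20}$.*

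*(a) If a bijection $\Phi$ and its inverse are both computed by the model, then $\mathrm{TV}(\Phi_*\lambda,\mu)\ge1-2^{-d/25}$.*

*(b) For a diffusion model or hierarchical variational autoencoder with nondegenerate Gaussian decoding steps and any encoder, $\mathbb E_\mu\log\mu$ exceeds the expected evidence lower bound by $\Omega(d)$.*

*Proof.* If $\mathrm{Dec}(\mathrm{Enc}(X))=X$, then (6) holds with $\delta=1-\mathrm{TV}(\mathrm{Law}(Z),\lambda)$. Taking $\mathrm{Enc}=\Phi^{-1}$ gives (a).

For (b), regard $X$ as a point of $[0,1)^d$. Decoder trajectories correspond bijectively to their sequences $Z$ of Gaussian noises. Encode $X$ by sampling a trajectory from the model's encoder and solving for $Z$. The stated gap equals $\mathrm{KL}(\mathrm{Law}(Z)\|\lambda)$. Now use the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. ∎

Part (a) includes coupling flows, autoregressive flows and CNFs with an invertible discretization. In both parts, the cost counts encoding and decoding together.

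## 5 Examples

**Probability paths.** Let $\rho_t\propto e^{-V_t}$ join $\nu$ to $\mu$, where $V$ is $L$-Lipschitz in $(t,x)$ and each $V_t$ has size $S$. Suppose some velocity field $v_t$, of any complexity, generates this path with kinetic energy $\int_0^1\!\int|v_t|^2\rho_t\le A$. By Cauchy–Schwarz, $\int_0^1\rho_t\,dt$ is an $(A,0)$-bridge.

Let $\rho$ be the average of $\rho_{j/m}$ for $j=1,\dots,m=\lceil L\rceil$. Since $|\partial_t\log\rho_t|\le2L$, we have $\int_0^1\rho_t\,dt\le e^2\rho$. So $\rho$ is an $(e^2A,0)$-bridge. Its logarithm is $L$-Lipschitz, and has polynomial size once the $m$ normalizing constants are stored. Theorem 1 and Corollary 1 apply.

**Isoperimetry along a path.** Suppose instead that every $\rho_t$ has Poincaré constant at most $C_P$. Then
$$\Big|\frac d{dt}\int\varphi\rho_t\Big|=|\operatorname{Cov}_{\rho_t}(\varphi,\partial_tV_t)|\le L\Big(C_P\int|\nabla\varphi|^2\rho_t\Big)^{1/2},$$
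and the same conclusion holds with $A=L^2C_P$. Theorem 3 shows that isoperimetry at the two endpoints alone is not enough.

**Log-concave targets.** Let $V$ be convex and $L$-Lipschitz on $[0,1]^d$, of size $S$, with $\min V=0$. Replace it by
$$\max\{V,\ \max V-L'\operatorname{dist}(\cdot,\partial[0,1]^d)\}.$$
This function is convex and periodic. It differs from $V$ only within $L\sqrt d/L'$ of the boundary. The coordinate marginals of $\mu$ have density $O(L)$, so a polynomial $L'$ changes $\mu$ by at most $\varepsilon$.

Every density along the path $V_t=tV$ is log-concave on the cube, and so has Poincaré constant $O(d)$ (Bobkov, 1999). Hence $\mu$ is approximated by a positive MF of size $\operatorname{poly}(d,S,L,1/\varepsilon)$.

**Mixtures.** If $\rho_i$ is an $(A,\eta)$-bridge to $\mu_i$, concavity of the square root shows that $\sum_ia_i\rho_i$ is an $(A,\eta)$-bridge to the mixture $\sum_ia_i\mu_i$. Mixtures of polynomially many of the targets above therefore have polynomial-size flows, even when their Poincaré constants are exponential. With Theorem 3, this shows that neither flows nor Langevin dynamics subsumes the other.

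## 6 Related Work

Work on divergence-based models after Rozen et al. (2021) has sought positivity through *restricted* architectures. Richter-Powell et al. (2022) use subharmonic functions, and Hua et al. (2025) use an autoregressive construction. Other methods learn *velocities* and give up the explicit density, as in Flow Matching (Lipman et al., 2023) and its autonomous variant (Lee et al., 2026).

Among approximation results, Lee et al. (2021) construct well-conditioned flows for Gaussian-padded log-concave targets, without a polynomial bound on size. Cole and Lu (2024) obtain dimension-free rates for diffusion models when the log-density relative to a Gaussian has low complexity. Our construction uses several known ideas:

- freezing the randomness of a Monte Carlo estimate (Adleman, 1978; Grohs and Herrmann, 2022);
- reverse annealing weights (Neal, 2001);
- controlling annealing by kinetic energy (Guo et al., 2025);
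- lifting lattice fluxes to vector fields (Raviart and Thomas, 1977).

To our knowledge, the characterization by bridges and the one-sided correction (5) are new.

Among obstructions, Ghio et al. (2024) use statistical physics to identify regimes in which Langevin dynamics succeeds while standard flow, diffusion and autoregressive paths meet a phase transition. Montanari and Vu (2025) give easily sampled distributions whose diffusion drift is intractable under a hardness conjecture. These results leave open that another path might succeed.

In cryptography, samplers that cannot be inverted or compressed were studied by Wee (2004) and Ishai et al. (2010). Aharonov and Ta-Shma (2003) met a related distinction between mixing and annealing in quantum state preparation. Our query argument adapts generic discrete logarithm bounds (Shoup, 1997; Corrigan-Gibbs and Kogan, 2018), and removes advice by repetition in the manner of Impagliazzo and Kabanets (2010). The walk along a flux in part (c) is the one used by flow networks (Bengio et al., 2021). Theorem 3 realizes this kind of obstruction with a smooth isoperimetric density and extends it to signed fluxes.

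## 7 Discussion and limitations

Whether a target has a small MF is decided by one scalar function, the bridge. When a small bridge exists, positivity and a Lipschitz generator cost only polynomial factors. Fast mixing at the target does not supply one.

These results concern representation. They do not show that gradient descent finds the flux from data, or that the positivity penalty of Rozen et al. can be estimated efficiently. Our polynomials have large degree, and we treat only the flat torus.

The lower bound is relative to an energy oracle. Removing the oracle unconditionally would require circuit lower bounds: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, approximate counting (Stockmeyer, 1983) gives small autoregressive models for small Lipschitz energies. Finally, we do not know whether the Sobolev bound can be dropped from Theorem 3(c).

# Supplementary Material

## A Proof of Theorem 3

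### A.1 The density

Let $d=4k$. Choose a uniformly random injection
$$\ell:\mathbb Z_2^k\to\{\tfrac14,\tfrac34\}^{2k}.$$
We call $\ell(s)$ a *label* and $s$ its *index*. Write points of $\mathbb T^d$ as two blocks of $2k$ coordinates, and put $x_s=(\ell(s),\ell(s))$.

For $s\in\mathbb Z_2^k$ and $i\le k$, let $F_{s,i}:[0,1]\to\mathbb T^d$ go linearly from $x_s$ to $(\ell(s),\ell(s+e_i))$ during $[0,\frac12]$, and then linearly to $x_{s+e_i}$. Its speed is at most $\sqrt d$. At every time, one of its blocks is a label.

Let $\beta=d^5$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac18,\frac18)$ and equal to one on $[-\frac1{16},\frac1{16}]$. Define
$$\gamma(z)=e^{-\beta|z|^2}\mathbf 1_{|z|_\infty\le1/8},\qquad \tilde\gamma(z)=\gamma(z)\prod_j\chi(z_j),\qquad M=\int\gamma .$$
The tubes are
$$f_1(x)=\sum_{s,i}\int_0^1\gamma(x-F_{s,i}(t))\,dt,$$
and $\tilde f_1$ is the same expression with $\tilde\gamma$. The funnel is $f_0(x)=\prod_j\omega((x-x_0)_j)$, where
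$$\omega(t)=\exp\Big(-H\big(\sqrt\beta\,\tfrac{\sin\pi t}{\pi}\big)\Big),\qquad H(r)=2d^2\big(\sqrt{1+r^2/d^2}-1\big).$$
Finally set $f=f_0+\tilde f_1$, $V=-\log f$ and $\mu=f/\int f$.

Since $H(r)\le\min\{r^2,2d|r|\}$,
$$f_0\ge\gamma(\cdot-x_0),\qquad f_0\ge e^{-d^{4.5}}. \tag{7}$$
For $|t|\le\frac12$ and $r=\sqrt\beta\,t$, the quantity $-\log\omega(t)$ is at least $r^2-O(r^4/d^2)$. It is also at least a constant times $\min\{r^2,|r|\}$. Hence $\int\omega=\sqrt{\pi/\beta}\,(1+O(d^{-2}))$.

Moreover $0\le f_1-\tilde f_1\le k2^ke^{-\beta/256}\le f_0$ for large $d$. Consequently
$$\int f_0\le2M,\qquad f\le f_0+f_1\le2f. \tag{8}$$
Since $\int f_1=k2^kM$, the density $\mu_1=\tilde f_1/\int\tilde f_1$ satisfies
$$\mathrm{TV}(\mu,\mu_1)\le\frac{\int f_0}{\int f}\le2^{-k}. \tag{9}$$

### A.2 Proof of part (a)

The first two derivatives of $\tilde\gamma$ are bounded by $\operatorname{poly}(d)\gamma$, and those of $f_0$ by $\operatorname{poly}(d)f_0$. By (8), those of $V$ are bounded by $\operatorname{poly}(d)$.

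If a weight $w$ on $[-\frac12,\frac12]$ is nonincreasing in $|t|$, Cauchy–Schwarz gives $\int(\varphi-\varphi(0))^2w\le\int(\varphi')^2w$. By tensorization, the normalizations of $\gamma$ and $f_0$ have Poincaré constant at most one.

Fix a smooth $\varphi$, and put
$$I_j=\int|\nabla\varphi|^2f_j,\qquad\psi(y)=\frac1M\int\varphi(y+z)\gamma(z)\,dz,\qquad D=\sum_{s,i}\int_0^1|(\psi\circ F_{s,i})'|^2dt .$$
By Jensen's inequality, $MD\le dI_1$. Let $a$ be the average of the numbers $\psi(x_s)$. The Poincaré inequality of the hypercube gives
$$\sum_s(\psi(x_s)-a)^2\le\frac14\sum_{s,i}\big(\psi(x_s)-\psi(x_{s+e_i})\big)^2\le\frac D4 . \tag{10}$$
Apply the Poincaré inequality of $\gamma$ around each $F_{s,i}(t)$, and compare $\psi(F_{s,i}(t))$ with $\psi(x_s)$. This yields
$$\int(\varphi-a)^2f_1\le I_1+M\sum_{s,i}\int_0^1\big(\psi(F_{s,i}(t))-a\big)^2dt\le I_1+\big(2+\tfrac k2\big)MD=O(d^2)I_1 .$$

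Let $a_0$ be the mean of $\varphi$ under the normalized funnel. By (7),
$$M(\psi(x_0)-a_0)^2\le\int(\varphi-a_0)^2f_0\le I_0.$$
By (10), $M(\psi(x_0)-a)^2\le dI_1/4$. Therefore
$$\int(\varphi-a)^2f_0\le I_0+2M(a_0-a)^2\le5I_0+dI_1 .$$
Adding the bounds for $f_0$ and $f_1$ and using (8) gives $C_P=O(d^2)$.

The uniform measure on $\mathbb T^d$ has an absolute log-Sobolev constant. Applying its inequality to $\varphi\sqrt\mu$ gives
$$\operatorname{Ent}_\mu(\varphi^2)\le O(1)\int|\nabla\varphi|^2\mu+D_0\int\varphi^2\mu,\qquad D_0=O(\|\nabla V\|_\infty^2+\operatorname{osc}V).$$
By Rothaus's lemma (Bakry et al., 2014, Proposition 5.1.3), this and the Poincaré inequality give a log-Sobolev constant $O(1)+(D_0+2)C_P$.

The Langevin diffusion started at $\nu$ has $\chi^2$ divergence from $\mu$ at most $\exp(\operatorname{osc}V-2t/C_P)$ at time $t$. Its drift is bounded and Lipschitz. By Girsanov's theorem, the Euler scheme with step $h\le1$ is within KL divergence $\operatorname{poly}(d)\,th$ of the diffusion. Polynomial $t$ and $1/h$ therefore suffice. Part (a) holds for every $\ell$. ∎

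### A.3 Proof of part (b)

**A graph oracle.** For $y\in\{\frac14,\frac34\}^{2k}$, let
$$\mathcal O(y)=\begin{cases}(\ell(s+e_1),\dots,\ell(s+e_k))&\text{if }y=\ell(s),\\ \bot&\text{if }y\text{ is not a label.}\end{cases}$$
A half of the curve $F_{s,i}$ contributes to $\tilde f_1$ near $x$ only if its stationary block is the rounding of the corresponding block of $x$. Thus, given $\ell(0)$, two calls to $\mathcal O$ determine $V$ in a neighborhood of any point. We simulate all calls to $V$ in this way.

Let $B=2^{d/20}$ and $\delta=2^{-d/25}$. Fix one description of an autoencoder, of length at most $B$, and abort any run exceeding $B$ calls to $V$. We bound the probability, over $\ell$, that this description has success at least $\delta$. Append to the decoder two calls to $\mathcal O$, at the rounded blocks of its output.

**A repeated game.** A player holds a set $\mathcal K$ of labels with known indices, initially $\{\ell(0)\}$. Call a latent point $z$ *lucky* if the decoder on $z$ queries a label that is neither in $\mathcal K$ nor returned by an earlier call in that run. If $z$ is not lucky, the player can compute the index of every label queried in the run, by following the answers from $\mathcal K$.

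The game has $n=\lceil2B\rceil$ rounds. In each round a fair coin chooses one of two tasks.

- *Task A.* Draw $z\sim\lambda$ and run the decoder. The player wins if $z$ is lucky.
- *Task B.* Draw a uniform index $s$ and give the player $\ell(s)$. The player wins by naming $s$.

After each round, all labels seen in it are added to $\mathcal K$ and their indices are revealed.

In Task B the player draws $i$ and $t$ uniformly and forms $X=F_{s,i}(t)+\xi$, where $\xi$ has density proportional to $\tilde\gamma$. This takes one call to $\mathcal O$, and $X\sim\mu_1$. The player then computes $Z=\mathrm{Enc}(X)$ and runs the decoder on $Z$.

Suppose $|\mathrm{Dec}(Z)-X|_\infty<\frac18$. Then one of the appended calls queries $\ell(s)$ or $\ell(s+e_i)$, and the player knows which. If $Z$ is not lucky, the player can therefore name $s$.

**A successful autoencoder wins often.** Fix an $\ell$ for which the success is at least $\delta$, and fix any past. Let $\theta$ be the $\lambda$-measure of the lucky points. Task A is won with probability $\theta$. By (6) and (9), Task B is won with probability at least $\delta-\theta-2^{-k}$. Hence every round is won with conditional probability at least
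$$(\delta-2^{-k})/2. \tag{11}$$

**A round is rarely won for random $\ell$.** The whole game sees or queries at most $N=O(kB^2)$ strings, and $N^2\le2^{k-1}$ for large $d$. Given the earlier rounds, $\ell$ is uniform among the injections that agree with $\mathcal K$ and avoid the strings answered by $\bot$. A previously unseen string is then a label with probability at most $2^k/(4^k-N)\le2^{1-k}$. The same bound holds at each later query until such a label is found. So Task A is won with probability $O(N2^{-k})$.

In Task B, until a previously unseen label is queried, every label seen has a formal index $a$ or $s+a'$, with $a,a'$ known to the player. Call it a *collision* if one label receives formal indices of both types.

Condition on a transcript with no collision and no query to a previously unseen label. This excludes at most $N^2$ values $s=a+a'$. Every other value of $s$ is compatible with the same number of injections, so $s$ is uniform on these values. It follows that:

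- the next query is a previously unseen label with probability at most $2^{1-k}$;
- it causes a collision with probability at most $kN/(2^k-N^2)$;
- a guess for $s$ is correct with probability at most $1/(2^k-N^2)$.

The challenge label itself lies in $\mathcal K$ with probability at most $N2^{-k}$. Summing over the queries, either task is won with conditional probability at most
$$\epsilon_0=O(kN^22^{-k})=O(d^32^{-d/20}). \tag{12}$$

**Conclusion.** Compare the bounds that (11) and (12) give for winning all $n$ rounds. For large $d$,
$$\Pr_\ell(\text{success}\ge\delta)\le\Big(\frac{2\epsilon_0}{\delta-2^{-k}}\Big)^n\le2^{-2B}.$$
There are fewer than $2^{B+1}$ descriptions. With probability at least $1-2^{1-B}$, none of them has success $\delta$. Fix such an $\ell$. ∎

### A.4 Proof of part (c)

For any $C^2$ field $u$, define
$$p_h(y)=1-\sum_i\frac{u_i(y)-u_i(y-he_i)}h .$$
Then $\int p_h=1$. Integrating Taylor's formula gives
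$$\|p_h-\bar\mu\|_1\le h\|u\|_{2,1}. \tag{13}$$

Let $K=2^{cd}$ and $\delta=1/(8K)$. Suppose $u$ has cost and Sobolev norm at most $K$, and $\|\bar\mu-\mu\|_1<2-8\delta$. Take $1/h=\lceil K/\delta\rceil$ and write $p=p_h$. By (13),
$$\int(p-\mu)_+=\tfrac12\|p-\mu\|_1\le1-3\delta. \tag{14}$$
We build an autoencoder from $u$.

Regard $u_i(y)/h$ as a signed flow from $y$ to $y+he_i$. Let $j(y,y')\ge0$ be the resulting directed flows, with totals $\mathrm{In}(y)$ and $\mathrm{Out}(y)$. Since $p=1+\mathrm{In}-\mathrm{Out}$, we may put
$$\tau=1+p_-+\mathrm{In}=p_++\mathrm{Out},\qquad \int\tau\le4+K/h .$$

The *forward walk* starts from $\nu$. At $y$ it moves to $y'$ with probability $j(y,y')/\tau(y)$, and stops with probability $p_+(y)/\tau(y)$. By induction, the sum of its densities over any number of steps is at most $1+\mathrm{In}\le\tau$. Its expected length is therefore at most $\int\tau$, and its final point has a probability density $q\le p_+$.

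The *backward walk* starts at $X\sim\mu$. At $y$ it moves to $y'$ with probability $j(y',y)/\tau(y)$, finishes with probability $1/\tau(y)$, and otherwise fails.

A path $y_0,\dots,y_m$ has forward density $p_+(y_m)W$ and backward density $\mu(y_m)W$, where
$$W=\frac{\prod_{i<m}j(y_i,y_{i+1})}{\prod_{i\le m}\tau(y_i)} .$$
By (14) and $q\le p_+$, the common part of the two path measures has mass
$$\int q\min\{1,\mu/p_+\}\ge1-\int(p-\mu)_+\ge3\delta .$$
Discard paths longer than $m_0=\lceil(4+K/h)/\delta\rceil$. By Markov's inequality, mass at least $2\delta$ remains.

The decoder runs the forward walk for at most $m_0$ moves. Its latent point consists of the starting point and one uniform number for each decision. The encoder runs the backward walk with the same limit, and outputs an arbitrary point if it does not finish. Otherwise it outputs the starting point of the path and, for each decision, a uniform number from the interval that produces it. Unused numbers are uniform.

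On the common part, the law of the latent point is at most the uniform prior, and the decoder returns $X$. Thus the success is at least $2\delta$. The cost is $O(dKm_0)=O(dK^5)$. For $c=1/110$ and large $d$, this contradicts part (b). ∎

## B Other proofs

**Proof of Lemma 1.** The function
$$\sigma(z)=\tfrac16\big(z_+^3-3(z-1)_+^3+3(z-2)_+^3-(z-3)_+^3\big)$$
is a monotone $C^2$ step, equal to zero for $z\le0$ and to one for $z\ge3$. Let $\kappa=\varepsilon/4d$. From two rescaled copies of $\sigma$, form a probability density $b$ that is constant on $|t|\le(1-2\kappa)h/2$ and decreases to zero at $|t|=(1-\kappa)h/2$.

Put $B_x(y)=\prod_jb(y_j-x_j)$. This is a probability density supported in the cell of $x$, and
$$B_x\le(1-2\kappa)^{-d}h^{-d}\le(1+\varepsilon)h^{-d}.$$
It is therefore within $2\varepsilon$ in $L^1$ of the uniform density on the cell.

Let $g(t)=\int_{-\infty}^t(b(s)-b(s-h))\,ds\in[0,1]$. For the edge $e$ from $x$ to $x+he_i$, define
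$$U_e(y)=e_i\,g(y_i-x_i)\prod_{j\ne i}b(y_j-x_j).$$
Part (b) follows from this formula. Also $\operatorname{div}U_e=B_x-B_{x+he_i}$, so
$$\nu-\operatorname{div}U=\sum_xp(x)B_x+\Big(1-h^d\sum_xB_x\Big).$$
The bracket is at least $-\varepsilon$ and has $L^1$ norm at most $2\varepsilon$. Since $\mu$ varies by a factor $1+O(\varepsilon)$ on each cell, $\|\sum_xh^d\mu(x)B_x-\mu\|_1=O(\varepsilon)$. If $p\ge-\varepsilon h^d$, the first sum is at least $-\varepsilon(1+\varepsilon)$. This proves (a).

For (c), note that $z^3=z_+^3-(-z)_+^3$, and that $z$ and $z^2$ are affine combinations of $(z-1)^3,z^3,(z+1)^3$. So constant-size MLPs compute identities and products exactly. They also compute NAND gates, as $1-ab$, and the splines $b$ and $g$.

Fix $i$ and a parity of $x_i/h$. The corresponding boxes $Q_e$ tile the torus. Using $O(d/h)$ copies of $\sigma$, compute a Boolean code for the box containing $y$. The code is exact when $y$ is at least $\kappa h/4$ from the box boundaries, and has entries in $[0,1]$ everywhere. Feed it to the circuit for $J$, and form the numerical value from the output bits.

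Multiply this value by the product of the periodized profiles $b$ and $g$. That product vanishes wherever the code may be inexact. Summing over the $2d$ tilings gives $U$ exactly. All neuron values are bounded by $2^{\mathrm{poly}}$. ∎

**Proof of Lemma 2.** Let $m_j=\alpha_0P_1\cdots P_j$. By (3) and the invariance of $\pi_j$ under $P_j$, induction gives $n_j\le m_j\le\pi_j$. Also $\|m_T-n_T\|_1=O(\varepsilon)$.

We first transfer (1) to the lattice. The Dirichlet form of $P_j$ is
$$\mathcal E_j(\varphi)=\frac1{4d}\sum_{\text{edges }xy}\min\{\alpha_j(x),\alpha_j(y)\}\,(\varphi(x)-\varphi(y))^2 .$$
Let $\tilde\varphi$ be the piecewise multilinear interpolation of a lattice function $\varphi$. Each nodal basis function has integral $h^d$, and $\mu$ varies by a factor $1+O(\varepsilon^4)$ on its support. Hence
$$\int\tilde\varphi\,(\nu-\mu)=\sum\varphi\,(\hat\nu-\hat\mu)+O(\varepsilon^4)\|\varphi\|_\infty .$$
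The derivative $\partial_i\tilde\varphi$ is a convex combination of difference quotients along nearby edges in direction $i$. The weight of each edge has integral $h^d$. Jensen's inequality and $\alpha_j\ge\varepsilon\hat\rho$ give $\int|\nabla\tilde\varphi|^2\rho=O(d/\varepsilon h^2)\,\mathcal E_j(\varphi)$. So, with $R=O(Ad/\varepsilon h^2)$,
$$\sum\varphi\,(\hat\nu-\hat\mu)\le\sqrt{R\,\mathcal E_j(\varphi)}+O(\varepsilon^4)\|\varphi\|_\infty\quad\text{for every }j. \tag{15}$$

Put $H_j=\sum m_j^2/\alpha_j$ and $\Delta=(1-\varepsilon)/T$. Fix $j\ge1$ and let $g=m_{j-1}/\alpha_j$. Then $0\le g\le\pi_j/\alpha_j\le1/\varepsilon$, and $m_j/\alpha_j=P_jg$. The chain $P_j$ is lazy, so its spectrum lies in $[0,1]$, and
$$H_j\le\sum\frac{m_{j-1}^2}{\alpha_j}-\mathcal E_j(g).$$
Convexity of $z\mapsto1/z$ gives
$$\sum\frac{m_{j-1}^2}{\alpha_j}-H_{j-1}\le\sum g^2(\alpha_{j-1}-\alpha_j)=\Delta\sum g^2(\hat\nu-\hat\mu).$$
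Apply (15) to $g^2$, using $\mathcal E_j(g^2)\le4\varepsilon^{-2}\mathcal E_j(g)$. We obtain
$$H_j-H_{j-1}\le\frac{2\Delta}\varepsilon\sqrt{R\,\mathcal E_j(g)}-\mathcal E_j(g)+O(\Delta\varepsilon^2)\le\frac{\Delta^2R}{\varepsilon^2}+O(\Delta\varepsilon^2).$$
With $T=\lceil R/\varepsilon^4\rceil$, summing gives $H_T-H_0\le O(\varepsilon^2)$.

Finally, $H_0=\sum m_T$ and $\sum\alpha_T=H_0+O(\varepsilon^4)$. Therefore
$$\sum\frac{(m_T-\alpha_T)^2}{\alpha_T}=H_T-H_0+O(\varepsilon^4)=O(\varepsilon^2).$$
Cauchy–Schwarz gives $\|m_T-\alpha_T\|_1=O(\varepsilon)$, and $\|\alpha_T-\hat\mu\|_1=O(\varepsilon)$ by definition. ∎

**Proof of Theorem 2, $1\Rightarrow2$.** Let $u$ be as in statement 1, with $\|u\|_{2,1}\le K$. Let $L$ be the Lipschitz constant of $\log\mu$. Choose a polynomial even $1/h$ with $h(K+L\sqrt d)\le\varepsilon$.

On a uniformly random translate of the lattice, set $J_i(x)=h^{d-1}u_i(x)$, so that $p(x)=h^dp_h(x)$. By (13),
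$$\mathbb E\sum_x|p(x)-h^d\mu(x)|\le2\varepsilon,\qquad \mathbb E\,h\sum_e|J(e)|\le K .$$
By Markov's inequality, some translate satisfies both bounds up to a factor of three. The Lipschitz constant of $u$ is at most $2^{\mathrm{poly}}$. We may therefore round the translate and the values of $J$ to polynomially many bits, keeping the bounds $O(\varepsilon)$ and $O(K+1)$. A polynomial-size circuit now computes $J$, and its lift $U$ from Lemma 1 satisfies
$$\|\nu-\operatorname{div}U-\mu\|_1=O(\varepsilon).$$

For each edge, choose a piecewise linear cutoff $\psi_e\in[0,1]$ that vanishes outside $Q_e$ and equals one on the support of $U_e$. By Lemma 1(b), its Lipschitz constant can be taken polynomial. Define
$$W=\max_e\ \psi_e\log\big(1+h^{1-d}|J(e)|\big).$$
The logarithms are polynomially bounded, and at most $2d$ cutoffs are nonzero at any point. Hence $W$ has polynomial size and Lipschitz constant. Moreover,
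$$|U|\le4d\,e^W,\qquad Z=\int e^W\le1+2h\sum_e|J(e)|=O(K+1).$$
Let $\rho=e^W/Z$. Integration by parts and Cauchy–Schwarz give
$$\int\varphi\,(\nu-\mu)\le-\int\nabla\varphi\cdot U+O(\varepsilon)\|\varphi\|_\infty\le4dZ\Big(\int|\nabla\varphi|^2\rho\Big)^{1/2}+O(\varepsilon)\|\varphi\|_\infty .$$
So $\rho$ is a $(16d^2Z^2,O(\varepsilon))$-bridge. Rescaling $\varepsilon$ completes the proof. ∎
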